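\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Linear Convergence for\\ Adaptive Sampling with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Beiser, Keith, Urbainczyk, and Wohlmuth that stochastic projected gradient descent converges $q$-linearly on strongly convex problems under their reduced gradient norm test.
The proof adds one application of Jensen's inequality and the variance decomposition to the deterministic argument.
It needs no estimate of the bias caused by the projection and no bound on the reduced gradient.
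It also gives more.
For step size $\alpha<1/L$, the mean squared error contracts by the factor $1-\alpha\mu$ whenever the test parameter satisfies $\theta^2\le 1-\alpha L$, whereas the original proof requires $\theta<\alpha\mu/4$.
A one-dimensional example shows that the new threshold is sharp for this contraction factor.
\end{abstract}

\section{Introduction}

This note concerns stochastic programs of the form
\begin{equation}\label{eq:P}
	\min_{x\in C}\ \Big\{F(x)=\E[f(x;\xi)]\Big\},
\end{equation}
where $C\subseteq\R^n$ is nonempty, closed, and convex, $\xi$ is a random variable, and $f(\cdot\,;\xi)$ is smooth.
At iteration $k$, stochastic projected gradient descent (SPGD) draws a set $S_k$ of i.i.d.\ samples, takes a gradient step for the average
\[
	F_{S_k}(x)=\frac1{|S_k|}\sum_{\xi\in S_k}f(x;\xi),
\]
and projects the result onto $C$.

Beiser, Keith, Urbainczyk, and Wohlmuth \cite{BKUW} choose $|S_k|$ so that the variance of the sampled gradient is at most $\theta^2$ times the squared norm of the reduced gradient.
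Their main theorem \cite[Section~2.4, ``Strongly convex objective'']{BKUW} treats an $L$-smooth, $\mu$-strongly convex $F$ and any step size $\alpha<1/L$.
It states that, for all sufficiently small $\theta>0$, there is a $\rho\in[0,1)$ such that
\begin{equation}\label{eq:original}
	\E[\|x_{k+1}-x^*\|]\le\rho^k\|x_0-x^*\|,
\end{equation}
where $x^*$ solves \eqref{eq:P}.

The obstacle is that the projection is nonlinear, so an unbiased gradient produces a biased iterate.
We avoid this obstacle as follows.
Projecting a point onto $C$ lowers its squared distance to $x^*$ by at least its squared distance to $C$.
Since $C$ is convex, \emph{zero-mean noise can only increase this gain on average}.
The noise therefore adds no more than its variance to the usual deterministic bound, just as it does without constraints.

\subsection{Literature review and motivation}

The norm test goes back to Carter \cite{Carter} and, for sample size selection, to Byrd et al.\ \cite{BCNW}.
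It was extended to constrained problems in \cite{BKUW} and by Xie et al.\ \cite{XBBN}, whose analysis is the closest to ours.
The two extensions are compared in \cite[Remark~3.2]{ASAL}.
Later work treats biased gradients \cite{BG} and acceleration \cite{BG,ZHC}.
One can also deduce \eqref{eq:original} from the perturbation argument that Schmidt, Le~Roux, and Bach \cite[Proposition~3]{SLB} use for inexact proximal gradient methods.

The arguments in \cite{BKUW,SLB,XBBN} all use non-expansiveness of the projection to separate the gradient error from the exact step, and then control the terms that this produces.
Our proof omits both stages.
Remarks~\ref{rem:BKUW}--\ref{rem:Xie} make the comparison in detail.

The ingredients we use are classical.
The deterministic estimate \eqref{eq:step2} is the computation behind the basic inequality for the gradient mapping; see \cite[Section~2.2]{Nesterov} and \cite[Lemma~2.3]{BT}.
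The idea of paying for the sampling error with the slack $1-\alpha L$ appears in \cite{XBBN}.
The function $w\mapsto\|w-x^*\|^2-\operatorname{dist}(w,C)^2$ behind \eqref{eq:step1} is a smoothed support function of the kind used in dual averaging \cite{NesterovDA}.
Sharp bounds for proximal stochastic gradient descent are an active subject (see, e.g., \cite{CR}), and we claim no priority for \eqref{eq:step1} as a general inequality.
Our contribution is the resulting proof of \eqref{eq:original} and its threshold for $\theta$.

\subsection{Layout}

Section~\ref{sec:main} contains the complete proof, which relies on no result from the works above.
Section~\ref{sec:example} shows that the threshold is sharp, and Section~\ref{sec:conclusion} summarizes.
For completeness, Appendix~\ref{app} recovers the two sublinear convergence theorems of \cite{BKUW}, which assume different sampling conditions.

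\section{Adaptive sampling with a strongly convex objective}\label{sec:main}

\subsection{Preliminaries and notation}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.
We call $F$ $L$-smooth if $\nabla F$ is $L$-Lipschitz on $C$.
If $F$ is also $\mu$-strongly convex, $0<\mu\le L$, then
\begin{equation}\label{eq:quad}
	\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|y-x\|^2
	\qquad\text{for all }x,y\in C.
\end{equation}
The lower bound is the definition of strong convexity.
The upper bound follows by integrating $\nabla F-\nabla F(x)$ along the segment from $x$ to $y$.

Let $P(w)$ be the point of $C$ nearest to $w\in\R^n$.
For $y\in C$, the function $t\mapsto\|w-P(w)-t(y-P(w))\|^2$ attains its minimum over $[0,1]$ at $t=0$.
Hence $\langle w-P(w),y-P(w)\rangle\le0$, which is equivalent to the Pythagorean inequality
\begin{equation}\label{eq:pyth}
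	\|P(w)-y\|^2\le\|w-y\|^2-\|w-P(w)\|^2 .
\end{equation}

Given $x_0\in C$ and a step size $\alpha>0$, the SPGD iterates are
\begin{equation}\label{eq:SPGD}
	x_{k+1}=P\big(x_k-\alpha\nabla F_{S_k}(x_k)\big).
\end{equation}
Let $\E_k$ denote expectation conditioned on $S_0,\dots,S_{k-1}$.
As in \cite{BKUW}, fresh samples are drawn at every iteration, and $\E_k[\nabla F_{S_k}(x_k)]=\nabla F(x_k)$.
The exact projected step and the reduced gradient are
\[
	Q(x)=P(x-\alpha\nabla F(x))
	\qquad\text{and}\qquad
	R(x)=\alpha^{-1}(x-Q(x)).
\]

\subsection{Sampling condition}

The following requirement on $S_k$ is \cite[Condition~3]{BKUW}.

\begin{condition}\label{con:norm}
The reduced gradient norm test, with parameter $\theta>0$:
\[
	\E_k\big[\|\nabla F_{S_k}(x_k)-\nabla F(x_k)\|^2\big]\le\theta^2\|R(x_k)\|^2 .
\]
\end{condition}

\subsection{Convergence}

For any $\alpha<1/L$, the next theorem applies to all sufficiently small $\theta>0$.
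Since $\rho^{k+1}\le\rho^k$, it contains \eqref{eq:original}.

\begin{theorem}[Strongly convex objective]\label{thm:main}
Suppose that $C$ is closed and convex and that $F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ over $C$.
Run \eqref{eq:SPGD} with $\alpha<1/L$, and let every $S_k$ satisfy Condition~\ref{con:norm} with
\begin{equation}\label{eq:threshold}
	\theta^2\le1-\alpha L .
\end{equation}
Then, for every $k\ge0$,
\begin{equation}\label{eq:contraction}
	\E_k[\|x_{k+1}-x^*\|^2]\le(1-\alpha\mu)\|x_k-x^*\|^2 .
\end{equation}
In particular, $\E[\|x_k-x^*\|]\le\rho^k\|x_0-x^*\|$ with $\rho=\sqrt{1-\alpha\mu}<1$.
\end{theorem}

\begin{proof}
Write $x=x_k$ and $q=Q(x)$.
Let $w=x-\alpha\nabla F_{S_k}(x)$, so that $x_{k+1}=P(w)$.
The mean of $w$ is $z=x-\alpha\nabla F(x)$, and Condition~\ref{con:norm} says that $\E_k[\|w-z\|^2]\le\theta^2\|x-q\|^2$.

The mean of $P(w)$ lies in the closed convex set $C$, and $q$ is the point of $C$ nearest to $z$.
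Thus, by Jensen's inequality,
\begin{equation}\label{eq:jensen}
	\E_k[\|w-P(w)\|^2]\ge\|z-\E_k[P(w)]\|^2\ge\|z-q\|^2 .
\end{equation}
Take expectations in \eqref{eq:pyth} with $y=x^*$.
Since $\E_k[\|w-x^*\|^2]=\|z-x^*\|^2+\E_k[\|w-z\|^2]$, we obtain
\begin{equation}\label{eq:step1}
	\E_k[\|x_{k+1}-x^*\|^2]\le\|z-x^*\|^2-\|z-q\|^2+\theta^2\|x-q\|^2 .
\end{equation}
Expand the squares, then use the lower bound in \eqref{eq:quad} at $y=x^*$, the upper bound at $y=q$, and $F(x^*)\le F(q)$:
\begin{equation}\label{eq:step2}
\begin{aligned}
	\|z-x^*\|^2-\|z-q\|^2
	&=\|x-x^*\|^2-\|x-q\|^2+2\alpha\langle\nabla F(x),x^*-q\rangle\\
	&\le(1-\alpha\mu)\|x-x^*\|^2-(1-\alpha L)\|x-q\|^2 .
\end{aligned}
\end{equation}
Because $\theta^2\le1-\alpha L$, inserting \eqref{eq:step2} into \eqref{eq:step1} gives \eqref{eq:contraction}.
Iterating it yields $(\E[\|x_k-x^*\|])^2\le\E[\|x_k-x^*\|^2]\le\rho^{2k}\|x_0-x^*\|^2$.
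\end{proof}

\begin{remark}
Feasibility of $x_0$ is used only to apply \eqref{eq:quad} at $x=x_0$.
It is implicit in \cite{BKUW}, where smoothness is assumed only on $C$.
If \eqref{eq:quad} holds on $\R^n$, then $x_0$ may be arbitrary.
\end{remark}

\begin{remark}[Comparison to \cite{BKUW}]\label{rem:BKUW}
The original proof quotes a gradient mapping inequality from \cite{Nesterov} and bounds both the second moment and the bias of the sampled reduced gradient.
It then solves a quadratic inequality to bound $\|R(x_k)\|$ in terms of $\|x_k-x^*\|$.
With $\rho=\sqrt{1-\alpha\mu}$, its squared contraction factor can be written as
\begin{equation}\label{eq:oldrate}
	\rho^2+2\theta(1+\rho)+(2\theta+\theta^2)(1+\rho)^2 .
\end{equation}
This is at least $1-\alpha\mu+4\theta$, so it is below one only if $\theta<\alpha\mu/4$.
For $\alpha=1/(2L)$, that means $\theta<\mu/(8L)$, while \eqref{eq:threshold} admits $\theta=1/\sqrt2$.
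The difference matters because the sample size demanded by Condition~\ref{con:norm} at a given point scales like $\theta^{-2}$.

No parameters covered by \eqref{eq:oldrate} are lost, even when $\alpha L$ is close to one.
Indeed, \eqref{eq:step1} and \eqref{eq:step2} do not use \eqref{eq:threshold}.
For $\alpha\le1/L$, combining \eqref{eq:pyth} at $w=z$ with \eqref{eq:step2} gives $\|q-x^*\|\le\rho\|x-x^*\|$, and so $\|x-q\|\le(1+\rho)\|x-x^*\|$.
Hence, for every $\theta$, \eqref{eq:contraction} holds with the factor $\rho^2+\theta^2(1+\rho)^2$, which is smaller than \eqref{eq:oldrate}.
\end{remark}

\begin{remark}[Comparison to \cite{SLB}]\label{rem:SLB}
The perturbation argument must first establish the deterministic contraction $\|Q(x)-x^*\|\le\tau\|x-x^*\|$ for some $\tau<1$.
It continues with non-expansiveness of $P$ and two triangle inequalities, one for $\|x_{k+1}-x^*\|$ and one for $\|R(x_k)\|$, to reach the factor $\tau+\theta(1+\tau)$.
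This has the merit of allowing biased gradients, but it needs $\theta<(1-\tau)/(1+\tau)$, which is again of order $\alpha\mu$.
In our proof, the computation that would establish the deterministic contraction already proves the stochastic theorem once \eqref{eq:jensen} is inserted.
\end{remark}

\begin{remark}[Comparison to \cite{XBBN}]\label{rem:Xie}
Xie et al.\ replace $R(x_k)$ in Condition~\ref{con:norm} by $\alpha^{-1}(x_k-\E_k[x_{k+1}])$.
For $\theta^2\le(1-\alpha L)/2$, they show that the expected \emph{objective gap} contracts by $1-\alpha\mu$ \cite[Theorem~3.7]{XBBN}.
A threshold independent of $\mu$ is therefore already present in their work.
To reach \eqref{eq:original} by their route, one would carry $\mu$ through \cite[Lemma~3.5]{XBBN}, bound the correlation between the gradient error and $x_{k+1}$ by non-expansiveness, and use non-expansiveness again to convert one sampling condition into the other.

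The proof of Theorem~\ref{thm:main} handles both conditions without conversion.
Take $q=\E_k[x_{k+1}]\in C$ instead of $q=Q(x)$.
The second inequality in \eqref{eq:jensen} becomes an equality, and the rest is unchanged.
Thus \eqref{eq:contraction} also holds under the condition of \cite{XBBN} throughout the range \eqref{eq:threshold}.
\end{remark}

\section{A one-dimensional example}\label{sec:example}

We now show that \eqref{eq:threshold} is the weakest restriction on $\theta$, in terms of $\alpha$ and $L$ alone, that guarantees \eqref{eq:contraction}.
The example uses skewed noise, so that the projection removes almost none of its second moment.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $0<\alpha<1/L$ and $\theta^2>1-\alpha L$.
There is a problem \eqref{eq:P} with $\mu=L$, and a choice of sample sizes satisfying Condition~\ref{con:norm} at every iteration, for which \eqref{eq:contraction} fails at $k=0$.
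\end{proposition}

\begin{proof}
Choose $p\in(0,1)$ with $(1-p)\theta^2>1-\alpha L$.
Let $\xi$ equal $\sqrt{(1-p)/p}$ with probability $p$ and $-\sqrt{p/(1-p)}$ otherwise, so that $\xi$ has mean zero and variance one.
Set
\[
	C=[0,\infty),\qquad
	f(x;\xi)=\frac12\Big(L-\frac{\theta\xi}{\alpha}\Big)x^2+\Big(\frac1\alpha-L\Big)x,\qquad
	x_0=1 .
\]
Then $\mu=L$, $x^*=0$, and $Q(x)=(1-\alpha L)\max\{x-1,0\}$.
In particular, $R(1)=1/\alpha$ and $R(x)\ge Lx$ on $C$.
A single gradient sample has variance $\theta^2x^2/\alpha^2$.
Condition~\ref{con:norm} therefore holds with $|S_0|=1$ and with $|S_k|\ge(\alpha L)^{-2}$ for $k\ge1$.
Since $x_1=\max\{\theta\xi,0\}$,
\[
	\E[|x_1-x^*|^2]=(1-p)\theta^2>(1-\alpha\mu)|x_0-x^*|^2 .\qedhere
\]
\end{proof}

\begin{remark}
The proposition concerns the one-step bound \eqref{eq:contraction}.
It does not assert that SPGD diverges outside the range \eqref{eq:threshold}.
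\end{remark}

\section{Conclusion}\label{sec:conclusion}

Linear convergence of SPGD under the reduced gradient norm test follows from the Pythagorean inequality, Jensen's inequality, and the two quadratic bounds on $F$.
This argument replaces ``sufficiently small $\theta$'' by $\alpha L+\theta^2\le1$ and gives a rate that does not depend on $\theta$.
Like the original theorem, it concerns the exact test.
It does not cover the practical algorithm of \cite{BKUW}, which estimates both sides of the test from samples.

\appendix
\section{More general objectives}\label{app}

The remaining convergence theorems of \cite{BKUW} drop strong convexity and replace Condition~\ref{con:norm} by \cite[Conditions~1 and~2]{BKUW}.
With $r_k=\|x_k-Q(x_k)\|=\alpha\|R(x_k)\|$, these read
\begin{equation}\label{eq:moments}
	\E_k[\|x_{k+1}-x_k\|^2]\le(1+\nu^2)r_k^2,
	\qquad
	\|\E_k[x_{k+1}]-Q(x_k)\|\le\frac{\gamma^2}2r_k^2 .
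\end{equation}
The proof below condenses the estimates of \cite{BKUW}.
We add a short argument for minimizers lying outside the closure of the set $D$ that contains the iterates.

\begin{theorem}[Non-convex and general convex objectives]
Let $F$ be $L$-smooth, and suppose that \eqref{eq:moments} and $\|\nabla F(x_k)\|\le M$ hold for all $k$.
Put $\widetilde L=M\gamma^2+L(1+\nu^2)$ and $c=1/\alpha-\widetilde L/2$, and let $T\ge1$.
\begin{enumerate}
\item[(i)] If $c>0$ and $F\ge F_{\min}$ on $C$, then $\E[\|R(x_k)\|^2]\to0$ and
\[
	\min_{0\le k<T}\E[\|R(x_k)\|^2]\le\frac{F(x_0)-F_{\min}}{c\alpha^2T}.
\]
\item[(ii)] If $F$ is convex, the iterates lie in a set $D$ of diameter $\Delta<\infty$, and $\alpha\widetilde L+\nu^2+\gamma^2\Delta\le1$, then every minimizer $x^*$ satisfies
\[
	\E[F(x_T)]-F(x^*)\le\frac{\|x_0-x^*\|^2}{2\alpha T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=x_k$, $q=Q(x)$, and $r=r_k$, and let $y\in C$.
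Expanding \eqref{eq:pyth} at $w=x-\alpha\nabla F(x)$ gives
\begin{equation}\label{eq:A1}
	\|q-y\|^2\le\|x-y\|^2-r^2+2\alpha\langle\nabla F(x),y-q\rangle .
\end{equation}
For $y=x$, this says $\langle\nabla F(x),q-x\rangle\le-r^2/\alpha$.
The upper bound in \eqref{eq:quad} needs only smoothness, and together with \eqref{eq:moments} it yields
\begin{equation}\label{eq:A2}
	\E_k[F(x_{k+1})]\le F(x)+\langle\nabla F(x),q-x\rangle+\frac{\widetilde L}2r^2\le F(x)-cr^2 .
\end{equation}
Under the assumptions of (i), summing gives $c\sum_k\E[r_k^2]\le F(x_0)-F_{\min}$, which proves both claims there.

In case (ii), $2\alpha c\ge1$, so the same sum is finite and $r_k\to0$ almost surely.
Along such a path, the bounded sequence $x_k$ has a limit point $\hat x\in C\cap\overline D$.
Passing to the limit in \eqref{eq:A1} gives $\langle\nabla F(\hat x),y-\hat x\rangle\ge0$ for all $y\in C$, so $\hat x$ is a minimizer.
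It suffices to prove (ii) for the minimizer $x^*$ nearest to $x_0$.
For this one, $\|x_0-x^*\|\le\Delta$, and hence $\|x_k-x^*\|\le(k+1)\Delta$.

Expanding $\|x_{k+1}-x^*\|^2$ and $\|q-x^*\|^2$ about $x$ and using \eqref{eq:moments}, we find
\[
	\E_k[\|x_{k+1}-x^*\|^2]\le\|q-x^*\|^2+(\nu^2+\gamma^2\|x-x^*\|)r^2 .
\]
Add \eqref{eq:A1} with $y=x^*$ and $2\alpha$ times the first inequality in \eqref{eq:A2}.
By convexity of $F$ and the assumption on the parameters, which includes $\gamma^2\Delta\le1$,
\begin{align*}
	\E_k\big[2\alpha(F(x_{k+1})-F(x^*))&+\|x_{k+1}-x^*\|^2\big]\\
	&\le\|x-x^*\|^2+\big(\alpha\widetilde L+\nu^2+(k+1)\gamma^2\Delta-1\big)r^2\\
	&\le\|x-x^*\|^2+kr^2 .
\end{align*}
Adding $2\alpha k$ times the outer inequality in \eqref{eq:A2} absorbs the term $kr^2$.
Thus $V_k=2\alpha k(F(x_k)-F(x^*))+\|x_k-x^*\|^2$ satisfies $\E_k[V_{k+1}]\le V_k$, and $\E[V_T]\le V_0$ proves (ii).
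\end{proof}

\end{document}
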